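# The Sharp High-Dimensional Regret Constant for Horizon-Free Black-Box Minimization of Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation procedure is usually not told when it will be stopped. This paper studies the least cumulative regret that such a *horizon-free* procedure can achieve from noisy zeroth-order queries. The loss is smooth and strongly convex on $\mathbb R^d$ with a Lipschitz Hessian. Its minimizer and minimum value are unknown, and the noise is i.i.d. $\mathcal N(0,\sigma^2)$.

As the number $T$ of queries grows, the best worst-case coefficient of $\sigma\sqrt T$ is a number $\kappa_d$ that depends on $d$ alone. We prove that
$$\kappa_d=\sqrt2\,(d-\sqrt d)+o(\sqrt d)\qquad(d\to\infty),$$
and give explicit bounds for every $d$. The leading term is attained by perturbations whose covariance is proportional to the Hessian inverse. Conversely, in an averaged sense and on quadratic losses, any procedure attaining the leading term must spread its queries in this way in all but $o(d)$ directions. The second term is attained by a new method that amplifies the random motion of its own estimate and uses that motion as a perturbation.

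**Keywords:** stochastic approximation, gradient-free methods, perturbation covariance, cumulative regret, unknown horizon

## 1 Introduction

Kiefer–Wolfowitz-type stochastic approximation (SA) learns the slope of a loss by perturbing the current estimate (Kiefer and Wolfowitz, 1952; Spall, 1992). Zhu (2020) pointed out that the optimal choice of the perturbation lacked a theory. That paper proposed Hessian-aided random perturbation (HARP), in which the perturbation covariance is an estimate of the Hessian inverse.

When SA tunes a running system, every query is an operating point, so every perturbation has a price. We ask how low the total price can be over all sequential procedures, and whether HARP's covariance is the right one.

Let $L:\mathbb R^d\to\mathbb R$ be the loss and $\theta^*$ its minimizer. A procedure chooses the query $\theta_k$ from past observations and its own randomness. It receives the zeroth-order (ZO) value $\ell_k=L(\theta_k)+\varepsilon_k$. Its regret after $T$ queries is
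$$R_T=\mathbb E\sum_{k=1}^T\,[L(\theta_k)-L(\theta^*)].$$
The procedure is *horizon-free* if its rules do not depend on $T$.

For smooth strongly convex losses, the optimal regret has order $\sqrt T$. Under Assumptions A.1–A.3 below, we show that the optimal horizon-free coefficient of $\sigma\sqrt T$ is a universal number $\kappa_d$, and that
$$\sqrt2\,\big(d+1-\sqrt{d+1}\big)\le\kappa_d\le\sqrt2\,(d-\sqrt d)+o(\sqrt d).\tag{1}$$
Throughout, $T\to\infty$ is taken before $d\to\infty$.

### 1.1 Prior Work and Contribution

For root finding, Lai and Robbins (1979) obtained the exact constant in the logarithmic cumulative cost of adaptive SA. For minimization, Cope (2009) showed that the Kiefer–Wolfowitz method attains the optimal order $\sqrt T$. Shamir (2013) proved a lower bound of order $d\sqrt T$ for quadratics. The upper bounds of Hazan and Levy (2014) and Ito (2020) have constants that depend on the conditioning. For general convex losses the dependence on $d$ is worse (Rajaraman and Han, 2026).

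The preprint arXiv:2612.11287 gives an explicit $\sqrt T$ floor in a probing model, in a formulation where the policy may depend on $T$. Hessian-dependent results for the *terminal* error appear in Yu et al. (2023) and Hong et al. (2026). There the queries are not charged for their loss, and the optimal designs are different.

The exact effect of an unknown horizon has been found for prediction with two experts (Harvey et al., 2020). We know of no such result for ZO optimization. This paper makes three contributions.

1. The optimal horizon-free constant does not depend on the Hessian or on the smoothness parameters (Theorem 1).
2. Its first two terms in $d$ are determined (Theorem 2).
3. The Hessian-inverse covariance, together with its magnitude, is necessary for the leading term in an averaged sense (Theorem 3).

Several ingredients are borrowed. Measuring information by the scatter of the actions about their mean, and exploring only when that scatter is too small, come from dynamic pricing (Keskin and Zeevi, 2014; den Boer and Zwart, 2014). Randomly shifted geometric epochs are standard in online algorithms (Kao et al., 1996). The lower bound is a verification argument of the kind used in stochastic control. The filter design uses outer functions and an identity of the type due to Bode (1945).

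### 1.2 Notation Convention

**Matrix and vector operations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A scalar function acts on a symmetric matrix through its eigenvalues.

**Miscellaneous notation.** We write $a_+=\max\{a,0\}$. The symbol $C_d$ denotes a constant that depends on $d$ only and may change from line to line.

## 2 Motivation and Description of Recycled HARP

### 2.1 Motivation

This subsection is heuristic. Take $\sigma=1$ and use coordinates in which the Hessian $H$ at $\theta^*$ is the identity. Suppose that the squared perturbations up to time $t$ sum to $u(t)$ in each direction. The estimate then has variance $1/u(t)$ per direction, and the regret is about
$$\frac d2\Big[u(T)+\int_0^T\frac{dt}{u(t)}\Big].$$
Among the schedules $u(t)=a\sqrt t$, the best is $u(t)=\sqrt{2t}$, with regret $\sqrt2\,d\sqrt T$. In the original coordinates, the $k$th perturbation then has covariance $\sigma(2k)^{-1/2}H^{-1}$. This is the shape used by HARP.

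This count ignores the motion of the estimate, which also spreads out the queries. The estimate follows a Brownian-like path, whose $i$th principal component carries about $d/i^2$ times the information $u(t)$. So about $\sqrt d$ directions are explored at no cost.

That information lies in the *sums* of paired observations, which difference methods discard. The method below uses the sums and suspends perturbation in the directions that they inform. It also passes the increments of the estimate through a filter, to make them more informative.

### 2.2 Algorithm Description

After rescaling near $\theta^*$ and subtracting the known quadratic term, the problem becomes the following *local model*. The unknowns $x^*\sim\mathcal N(0,I/\sqrt2)$ and $\beta\sim\mathcal N(0,1)$ are independent. Playing $x_t\in\mathbb R^d$ at time $t\ge1$ produces
$$dY_t=(\beta-\langle x^*,x_t\rangle)\,dt+dW_t,\tag{2}$$
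where $W$ is an independent standard Brownian motion.

A *plan* on $[1,\Lambda]$ divides this interval into finitely many deterministic cells. On each cell it plays one point, chosen from an independent seed and the increments of $Y$ over earlier cells. The proof of Theorem 1 converts plans into horizon-free procedures that estimate the Hessian themselves.

Our plan has four parameters: a step $h\in(0,1]$, a block size $p$, a strictly lower triangular $p\times p$ matrix $G$, and a cap $\bar g>0$. Put
$$t_j=e^{jh},\qquad \delta_j=t_{j+1}-t_j,\qquad u_j=\sqrt{2t_j}.$$
Batch $j\ge0$ is the interval $[t_j,t_{j+1})$, and a block consists of $p$ consecutive batches. We call $u_j$ the *floor* at time $t_j$. The plan keeps an estimate $m$ and a precision matrix $S$. The operation $\mathrm{Update}(D,\zeta)$ replaces $(m,S)$ by $\big((S+D)^{-1}(Sm+\zeta),\,S+D\big)$.

> **Algorithm 1 (Recycled HARP).** Start from $m=0$ and $S=\sqrt2\,I$. At the start of each block, store $m^\circ=m$. For the $i$th batch of the block, with overall index $j=j(i)$, do steps 1–3.
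>
> 1. Set the center $w_i=m^\circ+\sum_{l<i}G_{il}\xi_l$.
> 2. Diagonalize $S=\sum_\nu\lambda_\nu e_\nu e_\nu^\top$ and put $c_\nu=[d(u_{j+1}-\lambda_\nu)_+/\delta_j]^{1/2}$. Split the batch into $2d$ equal cells, play $w_i\pm c_\nu e_\nu$, and record the increments $Y_\nu^\pm$.
> 3. Apply $\mathrm{Update}\big((u_{j+1}I-S)_+,\ \sum_\nu c_\nu(Y_\nu^--Y_\nu^+)e_\nu\big)$. Let $\xi_i$ be the resulting change in $m$, and let $Z_i=\sum_\nu(Y_\nu^++Y_\nu^-)$.
>
> At the end of the block, with current floor $u$, do step 4.
>
> 4. Let $\bar w$ be the mean of the $w_i$ with weights $\delta_{j(i)}$, and let $B=\sum_i\delta_{j(i)}(w_i-\bar w)(w_i-\bar w)^\top$. If $\|B\|\le\bar gu$, apply $\mathrm{Update}\big(B,\ -\sum_iZ_i(w_i-\bar w)\big)$.

Let $G_0$ be the strictly lower triangular matrix of ones. With $G=G_0$, the center is the current estimate. If step 4 is also omitted, Algorithm 1 is a batched version of HARP with Newton gain.

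## 3 Performance Metric

### 3.1 Horizon-Free Constant

The *constant* of a horizon-free procedure on a class $\mathcal L$ of losses is
$$\limsup_{T\to\infty}\ \sup_{L\in\mathcal L}\ \frac{R_T}{\sigma\sqrt T}.$$
Let $\mathcal C(\mathcal L)$ be its infimum over all horizon-free procedures. These may be randomized, may know $\mathcal L$ and $\sigma$, and may query anywhere in $\mathbb R^d$.

### 3.2 Cost in the Local Model

The cost of a plan on $[1,\Lambda]$ is
$$J=\mathbb E\int_1^\Lambda t^{-1/2}\|x_t-x^*\|^2\,dt.$$
Let $v(\Lambda)$ be the infimum of $J$ over all plans. With this weight, regret growing like $K\sqrt t$ corresponds to a cost of about $K\log\Lambda$.

It suffices to consider bounded plans. Indeed, we can stop a plan when it first requests a point of norm above $r$, and play $0$ from then on. This adds at most $2\sqrt\Lambda\,\mathbb E[\|x^*\|^2;\text{stopped}]$ to the cost, and that quantity tends to $0$ as $r\to\infty$.

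## 4 Regret Result

All proofs are in the appendix.

### 4.1 Universality of the Constant

**Assumption A.1 (Loss Function).** There are positive constants $D_1,\dots,D_4$ such that every $L\in\mathcal L$ satisfies $D_1I\preceq\nabla^2L\preceq D_2I$, has a $D_3$-Lipschitz Hessian, and has $\|\theta^*\|\le D_4$.

**Assumption A.2 (Unknown Minimizer and Minimum).** For some $H\succ0$ and some nonempty bounded open set $U\subset\mathbb R^{d+1}$, the class $\mathcal L$ contains
$$\mathcal Q(H,U)=\big\{\theta\mapsto b+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*):(\theta^*,b)\in U\big\}.$$

**Assumption A.3 (Noise).** The $\varepsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Theorem 1 (Universality).** *The limit $\kappa_d=\lim_{\Lambda\to\infty}v(\Lambda)/\log\Lambda$ exists. Under A.1–A.3, $\mathcal C(\mathcal L)=\kappa_d$.*

Thus a small family of quadratics with known Hessian has the same constant as the full nonparametric class in A.1.

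### 4.2 Value of the Constant

**Lemma 1 (Lower Bound).** *For every $d\ge1$,*
$$\kappa_d\ge\max\Big\{\sqrt2\,\big(d+1-\sqrt{d+1}\big),\ \frac{3d}{2\sqrt2}\Big\}.$$

For the upper bound, let $\Pi=I-\mathbf 1\mathbf 1^\top/p$. For $\tau>0$, define
$$V(g)=2\log(1+g)-\frac g{1+g},\qquad
\Gamma(\tau,G)=\frac{\operatorname{tr}V(\tau^2G^\top\Pi G)-\tau^2\|G-G_0\|_F^2}{2p\tau}.$$
The function $V$ is increasing and $V(0)=0$. The first term of $\Gamma$ measures the benefit of step 4. The second is the price of moving the center away from the estimate.

**Lemma 2 (Cost of Algorithm 1).** *For every $d$, $\kappa_d\le\sqrt2\,d$. For fixed $\tau$, $p$ and $G$, as $d\to\infty$,*
$$\kappa_d\le\sqrt2\,d-\big[\sqrt2\,\Gamma(\tau,G)-2\tau-o(1)\big]\sqrt d.$$

**Lemma 3 (Choice of Filter).** *We have $\liminf_{\tau\downarrow0}\ \sup_{p,G}\Gamma(\tau,G)\ge1$.*

Together these give the main result.

**Theorem 2 (Sharp Constant).** *Under A.1–A.3, for every $d\ge1$,*
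$$\max\Big\{\sqrt2\,\big(d+1-\sqrt{d+1}\big),\ \frac{3d}{2\sqrt2}\Big\}\le\mathcal C(\mathcal L)=\kappa_d\le\sqrt2\,d.$$
*Moreover, $\kappa_d=\sqrt2\,(d-\sqrt d)+o(\sqrt d)$ as $d\to\infty$.*

### 4.3 Necessity of the Hessian Inverse

A general procedure does not split its query into an estimate and a perturbation. We therefore examine the scatter of its queries about their mean $\bar\theta_k$. Put
$$M_k=\frac1{\sigma\sqrt k}\,H^{1/2}\Big[\sum_{j\le k}(\theta_j-\bar\theta_k)(\theta_j-\bar\theta_k)^\top\Big]H^{1/2},\qquad
\psi(\lambda)=\Big(\frac{\lambda-\sqrt2}{\lambda+1}\Big)^2.$$

**Theorem 3 (Necessity).** *Assume A.3. Suppose a horizon-free procedure has constant at most $K$ on $\mathcal Q(H,U)$, and draw $(\theta^*,b)$ uniformly from $U$. Then*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{k\le T}\frac{\mathbb E\operatorname{tr}\psi(M_k)}k\le K-\sqrt2\,d+13\sqrt K.$$

If $K=(\sqrt2+o(1))d$, the right side is $o(d)$. So, on average over losses and logarithmic time, all but $o(d)$ eigenvalues of $M_k$ are close to $\sqrt2$. In those directions the scatter matches $\sigma\sqrt{2k}\,H^{-1}$. To first order, this is the sum of the covariances $\sigma(2j)^{-1/2}H^{-1}$ from Section 2.1.

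### 4.4 Comparison with HARP and with a Known Horizon

The proof of Lemma 2 shows that the bound $\sqrt2\,d$ is approached by batched HARP. By Theorem 2, no procedure improves on that bound by more than a factor $1+O(d^{-1/2})$. For example, at $d=784$, the dimension of the image experiment in Zhu (2020), we have $1070<\kappa_d<1109$.

A known horizon permits a smaller constant. On $\mathcal Q(H,U)$, query each of the $2d$ points $\pm(\sigma\sqrt T/2)^{1/2}H^{-1/2}e_\nu$ once. Then play the minimizer estimated from the $d$ differences. Each phase costs $\sigma d\sqrt T/2+O(1)$, so the total is $\sigma d\sqrt T+O(1)$.

On this class, not knowing the horizon therefore costs a factor of at least $3/(2\sqrt2)>1.06$ in every dimension, and at least $\sqrt2-o(1)$ as $d\to\infty$.

## 5 Concluding Remarks

For horizon-free cumulative regret under A.1–A.3, Hessian-inverse perturbation attains the optimal leading term in high dimension, and it is necessary in the sense of Theorem 3. The largest possible further saving in the constant is $\sqrt{2d}\,(1+o(1))$.

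Three questions remain open. We have no closed form for $\kappa_d$ at fixed $d$. We have not bounded how large $T$ must be, as a function of $d$, before the constant takes effect. Non-Gaussian noise and a known minimum value are not treated.

## Appendix A: Supplementary Proofs

### Proof for Theorem 1

We show that for every $\Lambda>1$,
$$\frac{v(\Lambda)}{2+\log\Lambda}\le\mathcal C(\mathcal L)\le\frac{v(\Lambda)+C}{\log\Lambda},\tag{3}$$
where $C$ does not depend on $\Lambda$. Both claims follow by letting $\Lambda\to\infty$.

**Left inequality.** Take a procedure whose constant on $\mathcal Q(H,U)$ is below $K$. Regret is nondecreasing in the number of queries. So for all large $n$, we have $R_k\le K\sigma\sqrt{n+k}$ for every $k\ge0$ and every loss in $\mathcal Q(H,U)$.

Fix $(\theta_0,b_0)\in U$ and put $A=\sigma^{1/2}n^{-1/4}H^{-1/2}$. Draw a quadratic loss with Hessian $H$ by setting
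$$\theta^*=\theta_0+Ax^*,\qquad b=b_0+\sigma n^{-1/2}\big(\beta-\tfrac12\|x^*\|^2\big).\tag{4}$$
The event $E_n=\{(\theta^*,b)\in U\}$ has probability tending to one.

Write the $k$th query as $\theta_0+Ax$. It incurs regret $\sigma n^{-1/2}\|x-x^*\|^2/2$, and
$$\sqrt n\,(\ell_k-b_0)/\sigma-\tfrac12\|x\|^2=\beta-\langle x^*,x\rangle+\mathcal N(0,n).$$
The right side is distributed as $n$ times the increment of (2) over a cell of length $1/n$. So the procedure is a plan with such cells, and
$$\mathbb E\Big[\int_1^t\|x_{t'}-x^*\|^2dt';\,E_n\Big]\le2K\sqrt t.$$
This holds at the cell endpoints by the regret bound, and between them by concavity of $\sqrt t$. Integration by parts bounds the cost on $E_n$ by $K(2+\log\Lambda)$.

Now stop the plan at the first cell that would make $\int_1^t\|x\|^2$ exceed $r$, and play $0$ from then on. By Markov's inequality, the probability of stopping is at most $\mathbb P(E_n^c)+O(1/r)$, uniformly in large $n$. The stopped plan is bounded, and its cost is at most
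$$K(2+\log\Lambda)+2\sqrt\Lambda\,\mathbb E[\|x^*\|^2;\text{stopped}]+\mathbb E\big[2r+4\sqrt\Lambda\|x^*\|^2;\,E_n^c\big].\tag{5}$$
Letting $n\to\infty$ and then $r\to\infty$ gives $v(\Lambda)\le K(2+\log\Lambda)$.

**Right inequality.** Fix a bounded plan on $[1,\Lambda]$ with cost $J$. We first describe an *epoch* of scale $n\ge1$. Limits below are taken as $n\to\infty$ and are uniform over $\mathcal L$. The constant $C$ depends only on $d$, $\sigma$ and $D_1,\dots,D_4$.

*(i) Rough center.* Starting at $0$, take gradient steps of size $1/D_2$. At step $i$, put $N_i=(1+D_1/D_2)^i$. Estimate the gradient by coordinate central differences with spacing $N_i^{-1/4}$, querying each point $\lceil N_i\rceil$ times.

The exact gradient map contracts by the factor $1-D_1/D_2$. The gradient error has $L^4$ norm at most $CN_i^{-1/4}$. Since $(1-D_1/D_2)(1+D_1/D_2)^{1/4}<1$, the $i$th iterate is within $CN_i^{-1/4}$ of $\theta^*$ in $L^4$.

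Stop at the first $i$ with $N_i\ge n$, and call the iterate $\tilde\theta$. The regret so far is at most $C\sum_iN_i^{1/2}\le C\sqrt n$.

*(ii) Hessian.* Take second differences at $\tilde\theta$ with spacing $n^{-1/16}$, querying each point $\lceil\sqrt n\rceil$ times. Clip the eigenvalues of the resulting symmetric matrix to $[D_1,D_2]$ to obtain $\hat H$. Then $\hat H\to\nabla^2L(\theta^*)$ in probability, and this step has regret at most $C\sqrt n$.

Put $A=\sigma^{1/2}n^{-1/4}\hat H^{-1/2}$ and
$$f(x)=\sqrt n\,[L(\tilde\theta+Ax)-L(\theta^*)]/\sigma.$$
The minimizer $x^\circ$ of $f$ is bounded in $L^4$, and $0\le f(x)\le C\|x-x^\circ\|^2$. Also $f(x)=\frac12\|x-x^\circ\|^2+o_P(1)$, uniformly on bounded sets.

A *reading of duration $\delta$* at $x$ is $\sqrt n/\sigma$ times the mean of $\lceil n\delta\rceil$ queries at $\tilde\theta+Ax$. We add independent Gaussian noise to make its variance exactly $1/\delta$. Its mean is $f(x)$ plus a constant common to all readings.

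*(iii) Prior.* Take readings of duration $1/(2d)$ at the points $\pm(\sqrt2d)^{1/2}e_\nu$. Let $-x_0$ be the resulting central-difference gradient, and let $x^*$ denote its noise. Then $x^*\sim\mathcal N(0,I/\sqrt2)$ and $x^\circ-x_0=x^*+o_P(1)$, and $x_0$ is bounded in $L^4$.

Take one further reading of duration $1$ at $x_0$, called the baseline, and denote its noise by $-\beta$. The regret of this step is at most $C\sqrt n$.

*(iv) Plan.* When the plan requests $x$ on a cell of length $\delta$, take a reading of duration $\delta$ at $x_0+x$. Return to the plan the value
$$\delta\big(\text{reading}-\text{baseline}-\tfrac12\|x\|^2\big)=\delta\big(\beta-\langle x^*,x\rangle+o_P(1)\big)+\mathcal N(0,\delta).$$
The $o_P(1)$ term is uniform over the bounded set of actions and is determined by steps (i)–(iii).

Coupling the finitely many cells one at a time shows that the joint law of $x^*$ and the actions converges in total variation to its law in the local model. The variables $f(x_0+x)$ and $\|x-x^*\|^2$ are bounded in $L^2$. Hence the expected regret per query in the cell containing $t$ is
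$$\sigma n^{-1/2}\big(\tfrac12\mathbb E\|x_t-x^*\|^2+o(1)\big),$$
where the expectation is taken in the local model.

*Concatenation.* Draw $\chi$ uniformly from $[0,1]$, and run epochs of scales $n_j=\Lambda^{j+\chi}$ for $j=0,1,\dots$. This procedure is horizon-free.

Epoch $j-1$ uses at least $\Lambda n_{j-1}=n_j$ queries, so epoch $j\ge1$ starts after query $n_j$. Within epoch $j$, local time $t$ is not reached before query $n_jt$. Given $\chi$, the regret of epoch $j\ge1$ up to query $T$ is therefore at most
$$\sigma\sqrt{n_j}\Big[(C+o(1))\mathbf 1\{n_j\le T\}+\frac12\int_1^\Lambda\mathbb E\|x_t-x^*\|^2\,\mathbf 1\{n_jt\le T\}\,dt\Big].$$
Epoch $0$ contributes a bounded amount. Averaging over $\chi$ gives
$$\sum_j\mathbb E\big[\sqrt{n_j}\,\mathbf 1\{n_jt\le T\}\big]\le\frac1{\log\Lambda}\int_0^{T/t}\frac{dn}{\sqrt n}=\frac{2\sqrt{T/t}}{\log\Lambda}.$$
So the procedure has constant at most $(J+2C)/\log\Lambda$. This proves (3). ∎

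### Proof for Lemma 1

**State equations.** Fix a bounded plan, and condition on its seed and on the path of $Y$ up to time $t$. The log-likelihood in (2) is quadratic in $(x^*,\beta)$, so the posterior is Gaussian. Put $\bar x_t=t^{-1}\int_1^tx_{t'}\,dt'$. Integrating out $\beta$ shows that $x^*$ has posterior precision
$$\Sigma_t=\sqrt2\,I+\int_1^tx_{t'}x_{t'}^\top\,dt'-t\,\bar x_t\bar x_t^\top,
\qquad\frac{d\Sigma_t}{dt}=(x_t-\bar x_t)(x_t-\bar x_t)^\top.\tag{6}$$
By the Kalman–Bucy equations for conditionally Gaussian processes (Liptser and Shiryaev, 2001, Chapter 12), the posterior mean $m_t$ is a continuous martingale with quadratic variation $d\langle m\rangle_t=-d(\Sigma_t^{-1})$.

Use the time $s=\log t$ and the variables
$$S=t^{-1/2}\Sigma_t,\qquad P=S^{-1},\qquad y=t^{1/4}(x_t-\bar x_t),\qquad z=t^{1/4}(\bar x_t-m_t).$$
They start from $S=\sqrt2I$ and $z=0$, and they satisfy
$$dS=(yy^\top-S/2)\,ds,\qquad dz=(y+z/4)\,ds+dN,$$
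where $N$ is a martingale with $d\langle N\rangle=Pyy^\top P\,ds$. The cost is
$$J=\mathbb E\int_0^{\log\Lambda}c\,ds,\qquad c=\|y+z\|^2+\operatorname{tr}P.$$
On this interval $y$ and $P$ are bounded and $z$ has all moments. So the stochastic integrals below have mean zero.

Write $\mathcal D$ for the drift per unit of $s$. For $\gamma>0$, put $Q=(S+\gamma I)^{-1}$ and $a=z^\top Qy$. Itô's formula gives
$$\mathcal D\operatorname{tr}\varphi(S)=y^\top\varphi'(S)y-\tfrac12\operatorname{tr}\big(S\varphi'(S)\big),\tag{7}$$
$$\mathcal D\|z\|^2=\tfrac12\|z\|^2+2\langle y,z\rangle+\|Py\|^2,\tag{8}$$
$$\mathcal D(z^\top Qz)=\tfrac12z^\top(Q+QSQ)z+2a-a^2+y^\top P^2Qy\le z^\top Qz+2a-a^2+y^\top P^2Qy.\tag{9}$$
For $\alpha>0$, the function $\Phi_\alpha=2\operatorname{tr}P+\alpha\log\det S$ is bounded below. By (7),
$$c-\mathcal D\Phi_\alpha=\tfrac12\alpha d+\|y+z\|^2+y^\top(2P^2-\alpha P)y.\tag{10}$$

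Suppose a potential $\Phi$ is bounded below and satisfies $c-\mathcal D\Phi\ge K$. Integration then gives $J\ge K\log\Lambda-C_d$, and hence $\kappa_d\ge K$. We exhibit two such potentials.

**First potential.** Put
$$\gamma=\sqrt{8/(d+1)},\qquad\mu=\sqrt2-\gamma/2,\qquad\alpha=2\sqrt2-\gamma/2,$$
and take $\Phi=\Phi_\alpha+\gamma z^\top Qz$. Expanding $(\gamma a+\mu)^2\ge0$ gives
$$\gamma(a^2-2a)\ge-2(\mu+\gamma)a-\mu^2/\gamma.$$
Combine this with (9) and (10), and work in an eigenbasis of $S$ with eigenvalues $\lambda_\nu$. The result is
$$c-\mathcal D\Phi\ge\frac{\alpha d}2-\frac{\mu^2}\gamma+\sum_\nu\frac1{\lambda_\nu+\gamma}\Big[\lambda_\nu z_\nu^2+2(\lambda_\nu-\mu)y_\nu z_\nu+\frac{\pi_0(\lambda_\nu)}{\lambda_\nu^2}y_\nu^2\Big],$$
where $\pi_0(\lambda)=(\lambda^2-\alpha\lambda+2)(\lambda+\gamma)-\gamma$.

Each bracket is a nonnegative quadratic form, because direct expansion gives
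$$\pi_0(\lambda)-\lambda(\lambda-\mu)^2=\gamma\big(1-\lambda/\sqrt2\big)^2+\gamma^2\lambda/4\ge0.$$
The remaining constant is
$$\frac{\alpha d}2-\frac{\mu^2}\gamma=\sqrt2(d+1)-\frac{\gamma(d+1)}4-\frac2\gamma=\sqrt2\,\big(d+1-\sqrt{d+1}\big).$$

**Second potential.** Take $\alpha=3/\sqrt2$ and $\Phi=\Phi_\alpha+\frac34\|z\|^2$. By (8) and (10),
$$c-\mathcal D\Phi=\frac{3d}{2\sqrt2}+\frac58\Big\|z+\frac25y\Big\|^2+\frac9{10}\Big\|y-\frac5{3\sqrt2}Py\Big\|^2\ge\frac{3d}{2\sqrt2}.\qquad∎$$

### Proof for Lemma 2

In this proof, $(m,S)$ are the variables of Algorithm 1.

**Posterior.** Given $x^*$ and the earlier statistics, each statistic $\zeta$ passed to $\mathrm{Update}(D,\zeta)$ has law $\mathcal N(Dx^*,D)$.

In step 3, this holds because $c_\nu(Y_\nu^--Y_\nu^+)$ has mean $(c_\nu^2\delta_j/d)\langle x^*,e_\nu\rangle$ and variance $c_\nu^2\delta_j/d$. In step 4, we have
$$Z_i=\delta_{j(i)}(\beta-\langle x^*,w_i\rangle)+\mathcal N(0,\delta_{j(i)}).$$
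The noise in the sums is independent of the noise in the differences, so it has not affected the centers of its own block. The weights $w_i-\bar w$ cancel $\beta$.

Each matrix $D$, and the decision whether to update, depends only on earlier statistics. Thus $x^*\sim\mathcal N(m,S^{-1})$ given the statistics used so far.

**Cost of a batch.** The perturbations come in opposite pairs. So the cost of batch $j$ is at most
$$t_j^{-1/2}\delta_j\,\mathbb E\|w_i-m\|^2+\mathbb E\sum_\nu q_j(\lambda_\nu),\qquad
q_j(\lambda)=t_j^{-1/2}\Big[(u_{j+1}-\lambda)_++\frac{\delta_j}\lambda\Big],\tag{11}$$
with $m$ and $\lambda_\nu$ taken at the start of the batch. Always $\lambda_\nu\ge u_j$, and $q_j$ is decreasing. At the floor,
$$q_j(u_j)=q:=\sqrt2(e^{h/2}-1)+(e^h-1)/\sqrt2\in[\sqrt2h,\ \sqrt2h+h^2].$$
If $G=G_0$, the first term of (11) vanishes, with or without step 4. Hence $\kappa_d\le dq/h\le\sqrt2d+dh$. Letting $h\to0$ proves the first claim.

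**Saving from step 4.** Within a block, the eigenvectors of $S$ can be held fixed. The increment $\xi_i$ lies in the span of those eigenvectors whose eigenvalues were raised to the floor in batch $i$. These eigenvalues stay at the floor until the block ends.

So the range of $B$ lies in the eigenspace of $S$ for the eigenvalue $u$. Step 4 therefore replaces at most $p$ eigenvalues equal to $u$ by values $(1+g)u$, where $g$ runs over the nonzero eigenvalues of $B/u$. It leaves the other eigenvalues unchanged.

An eigenvalue raised to $(1+g)u$ returns to the floor after $n_g=\lceil2\log(1+g)/h\rceil$ batches. Step 4 does not act on it before then, and its direction is perturbed only in the last of these batches. Its total contribution to (11) over these batches is
$$\frac{e^h-1}{\sqrt2(1+g)}\sum_{l<n_g}e^{lh/2}+O(h)=\frac{\sqrt2\,g}{1+g}+O(h).$$
At the floor it would have contributed $n_gq\ge2\sqrt2\log(1+g)$. The saving is thus at least $\sqrt2\,V(g)-O(h)$.

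**Large $d$.** Take $h=2\tau/\sqrt d$ and $\bar g=1+\tau^2\|G\|^2$. Since $g\le\bar g$, at most $n_{\bar g}+p=O(\sqrt d)$ eigenvalues exceed the floor at any time.

Consider a block ending at time $t$, so that $u=\sqrt{2t}$. Condition on the statistics used before the block. Within the block $S$ evolves deterministically, so the $\xi_i$ are independent centered Gaussian vectors. The covariance of $\xi_i$ is at most
$$\big(u_{j(i)}^{-1}-u_{j(i)+1}^{-1}\big)I=(1+o(1))\frac h{2u}I,$$
with equality on a subspace of dimension $d-O(\sqrt d)$. Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_p$. It follows that
$$\frac{2u}{dh}\,\Xi^\top\Xi\to I_p\quad\text{in }L^2,$$
uniformly over blocks and histories.

The batch lengths in the block are $(1+o(1))th$, so $B=th\,\Xi G^\top(\Pi+o(1))G\,\Xi^\top$. Also $th\cdot dh/(2u^2)=\tau^2$. Hence the $p$ largest eigenvalues of $B/u$ converge in probability to those of $\tau^2G^\top\Pi G$. In particular, the update in step 4 is made with probability tending to one.

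The expected saving of the block is therefore at least $\sqrt2\operatorname{tr}V(\tau^2G^\top\Pi G)-o(1)$. Since $w_i-m=\sum_l(G-G_0)_{il}\xi_l$, the first terms of (11) sum over the block to
$$\sqrt t\,h\cdot\frac{dh}{2u}\,\|G-G_0\|_F^2+o(1)=\sqrt2\,\tau^2\|G-G_0\|_F^2+o(1).$$

There are $1/(ph)=\sqrt d/(2p\tau)$ blocks per unit of $\log t$. The number of blocks whose savings are cut short at $\Lambda$ is bounded independently of $\Lambda$. Dividing the total cost by $\log\Lambda$ and letting $\Lambda\to\infty$ gives
$$\kappa_d\le\sqrt2d+dh-\big[\sqrt2\,\Gamma(\tau,G)-o(1)\big]\sqrt d.$$
Since $dh=2\tau\sqrt d$, this is the second claim. ∎

### Proof for Lemma 3

**The filter.** For $\omega\ge0$, let $\rho(\omega)\ge1$ solve $\rho^3-\rho^2=\omega^2$. It is a real-analytic function of $\omega^2$, and $\rho(0)=1$. On the unit circle $\zeta=e^{i\phi}$, put $\omega=|1-\zeta|/\tau$.

Then $\log\rho(\omega)$ is an even, real-analytic, periodic function of $\phi$. So it is the real part of a function $f$ that has real Taylor coefficients and is analytic on a neighborhood of the closed unit disc. Put $F=e^f$. Then $|F|=\rho(\omega)$ on the circle, and $f(1)=0$.

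The function $F-1-f$ vanishes to second order at $1$. Hence $-\zeta(F-1-f)/(1-\zeta)^2$ is analytic near the closed disc and vanishes at $0$, so its mean over the circle is zero. On the circle it equals $(F-1-f)/|1-\zeta|^2$. Taking real parts gives
$$\int_{-\pi}^\pi\frac{|F-1|^2}{\omega^2}\,d\phi=\int_{-\pi}^\pi\frac{\rho^2-1-2\log\rho}{\omega^2}\,d\phi.\tag{12}$$

For a power series $b$, let $T_p(b)$ be the $p\times p$ lower triangular Toeplitz matrix of its coefficients. Take $G=T_p\big(\zeta F/(1-\zeta)\big)$, which is real and strictly lower triangular. Then $G-G_0=T_p\big(\zeta(F-1)/(1-\zeta)\big)$. By Parseval's identity,
$$\frac{\tau^2}p\|G-G_0\|_F^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|F-1|^2}{\omega^2}\,d\phi.\tag{13}$$

**The trace term.** We use the Avram–Parter theorem (Parter, 1986; Avram, 1988). It states that for a bounded symbol $b$ and a continuous function $\varphi$, the singular values $s_i$ of $T_p(b)$ satisfy
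$$\frac1p\sum_i\varphi(s_i)\to\frac1{2\pi}\int_{-\pi}^\pi\varphi(|b|)\,d\phi\qquad(p\to\infty).$$

The symbol of $G$ is unbounded, so we damp it. For $0<r<1$, let $b_r=(1+r)(1-\zeta)/[2(1-r\zeta)]$. Then $|b_r|\le1$ on the circle, so $\|T_p(b_r)\|\le1$. The product $G_r=GT_p(b_r)$ is the Toeplitz matrix of the bounded symbol $\zeta Fb_r/(1-\zeta)$.

Since $I-\Pi$ has rank one, the singular values in decreasing order satisfy
$$s_i(\Pi G)\ge s_i(\Pi G_r)\ge s_{i+1}(G_r).$$
Apply the theorem to $G_r$, and then let $r\uparrow1$ using Fatou's lemma. As $V$ is increasing and nonnegative,
$$\liminf_{p\to\infty}\frac1p\operatorname{tr}V(\tau^2G^\top\Pi G)\ge\frac1{2\pi}\int_{-\pi}^\pi V(\rho^2/\omega^2)\,d\phi.\tag{14}$$

**The integral.** Using $\rho^2/\omega^2=1/(\rho-1)$, we find
$$V(\rho^2/\omega^2)-\frac{\rho^2-1-2\log\rho}{\omega^2}=\eta_1+\eta_2,$$
where
$$\eta_1=2\log\frac\rho{\rho-1}-\frac2\rho-\frac1{\rho^2},\qquad\eta_2=\frac{2\log\rho}{\omega^2}.$$
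Both are nonnegative; for $\eta_1$, expand the logarithm in powers of $1/\rho$. On $[0,\pi]$ we have $\omega=2\sin(\phi/2)/\tau$, so $d\phi\ge\tau\,d\omega$. Thus (12)–(14) give
$$\sup_{p,G}\Gamma(\tau,G)\ge\frac1{2\pi}\int_0^{2/\tau}(\eta_1+\eta_2)\,d\omega.$$

Substitute $\rho=1+w^2$ and $\omega=w\rho$, and note that $d\eta_1/d\rho=-2/(\rho^3w^2)$. Integrating by parts, with vanishing boundary terms, gives
$$\int_0^\infty\eta_1\,d\omega=\int_1^\infty\frac{2\omega}{\rho^3w^2}\,d\rho=\int_0^\infty\frac{4\,dw}{(1+w^2)^2}=\pi,$$
$$\int_0^\infty\eta_2\,d\omega=\int_1^\infty\frac{2}{\omega\rho}\,d\rho=\int_0^\infty\frac{4\,dw}{(1+w^2)^2}=\pi.$$
So the lower bound on $\sup_{p,G}\Gamma(\tau,G)$ tends to $1$ as $\tau\downarrow0$. ∎

### Proof for Theorem 2

The bounds for every $d$ follow from Theorem 1, Lemma 1 and the first claim of Lemma 2. Lemma 1 also gives
$$\limsup_{d\to\infty}\frac{\sqrt2d-\kappa_d}{\sqrt d}\le\sqrt2.$$
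By Lemma 2, the corresponding lower limit is at least $\sqrt2\,\Gamma(\tau,G)-2\tau$ for every $\tau$, $p$ and $G$. By Lemma 3, it is therefore at least $\sqrt2$. ∎

### Proof for Theorem 3

**An inequality for plans.** Use the notation of the proof of Lemma 1, now with $\gamma=1$. Write $l=\log\Lambda$ and $[X]=\mathbb E\int_0^lX\,ds$. Let
$$\varphi(\lambda)=\int_1^\lambda\frac{2\psi(w)}w\,dw,\qquad\Phi=\Phi_{2\sqrt2}+\operatorname{tr}\varphi(S).$$
Since $0\le\psi\le2$ on $[0,\infty)$, the potential $\Phi$ is bounded below. Expanding the square verifies that
$$\|y+z\|^2+y^\top(2P^2-2\sqrt2P)y=\|z+(S-\sqrt2I)Qy\|^2+2(1+\sqrt2)a+y^\top\psi(S)(2P+P^2)y.$$
By (7) and (10), $c-\mathcal D\Phi\ge\sqrt2d+2(1+\sqrt2)a+\operatorname{tr}\psi(S)$. Therefore
$$[\operatorname{tr}\psi(S)]\le J-\sqrt2\,dl-2(1+\sqrt2)[a]+C_d.\tag{15}$$

We next bound $-[a]$. Applying (7) to $\operatorname{tr}P\ge0$ gives $[\|Py\|^2]\le\frac12[\operatorname{tr}P]+C_d$. By (8),
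$$\mathcal D\|z\|^2\le-\tfrac12\|z\|^2+\|y+z\|^2+\|Py\|^2,$$
so $[\|z\|^2]\le2[\|y+z\|^2+\|Py\|^2]$. Since $Q\preceq I$, inequality (9) now gives
$$[a^2-2a]\le[\|z\|^2+\|Py\|^2]\le2J+C_d.$$
If $[a]<0$, the Cauchy–Schwarz inequality yields $[a]^2\le l(2J+C_d)$. In either case, (15) implies
$$[\operatorname{tr}\psi(S)]\le J-\sqrt2\,dl+7\sqrt{l(J+C_d)}+C_d.\tag{16}$$

**Transfer to the procedure.** By continuity of the claimed bound, we may assume that the constant is strictly below $K$. Use the random loss (4) and the stopped plan from the proof of Theorem 1.

Suppose the plan has not stopped, and let $k=\lfloor n(t-1)\rfloor$. By (6), $\Sigma_t-\sqrt2I$ is the scatter matrix of a measure with mass $1$ at the origin, mass $1/n$ at each of the first $k$ actions, and one further atom for the current cell. Adding an atom changes a scatter matrix by rank at most one. Hence
$$S=\sqrt{k/(nt)}\,M_k+\sqrt{2/t}\,I+(\text{a positive semidefinite matrix of rank at most }2).$$

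By interlacing, a rank-one change alters $\operatorname{tr}\psi$ by at most the total variation of $\psi$ on $[0,\infty)$, which is $3$. The functions $\psi$, $\psi'$ and $\lambda\psi'(\lambda)$ are bounded. It follows that
$$\operatorname{tr}\psi(M_k)\le\operatorname{tr}\psi(S)+6+C_dt^{-1/2}.$$

Integrate this against $ds=dt/t$. Since $\psi$ is bounded, replacing the integral of the left side by $\sum_{n<k\le\Lambda n}k^{-1}\operatorname{tr}\psi(M_k)$ changes it by at most $C_d$.

Now apply (16) with the cost bound (5). Let $n\to\infty$ and then $r\to\infty$, so that the probability of stopping vanishes. Theorem 2, applied to $\mathcal Q(H,U)$, gives $K\ge1$, so $7\sqrt K+6\le13\sqrt K$. We obtain
$$\limsup_{n\to\infty}\sum_{n<k\le\Lambda n}\frac{\mathbb E\operatorname{tr}\psi(M_k)}k\le\big(K-\sqrt2d+13\sqrt K+\epsilon_\Lambda\big)\log\Lambda,\tag{17}$$
where $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$ and does not depend on $(\theta_0,b_0)$.

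Finally, draw $(\theta_0,b_0)$ uniformly from $U$. The sums in (17) are uniformly bounded, so (17) survives this averaging by the reverse Fatou lemma. The displacement in (4) is independent of $(\theta_0,b_0)$ and tends to zero. By continuity of translation in $L^1$, the law of $(\theta^*,b)$ converges in total variation to the uniform law on $U$. So (17) holds under that law too.

Take $\Lambda$ to be an integer and sum (17) over the windows $n=\Lambda^j$. Dividing by $\log T$, and letting $T\to\infty$ and then $\Lambda\to\infty$, completes the proof. ∎
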